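# Classifying the barren plateaus of tree tensor network ansätze with branching processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the rates at which gradients can vanish in a quantum neural network obtained by repeating one block along a binary tree with $n$ leaves. For every block of Clifford gates and Pauli rotations, and identical independent inputs, we show that the gradient variance of a typical parameter is zero, at least inverse polynomial, or $2^{-\Theta(n^\alpha\log^j n)}$. Here $j$ is an integer and $2^\alpha$ is the spectral radius of a nonnegative integer matrix. Every such rate between polynomial and exponential occurs. The method is then applied to concrete networks. The $R_Y$–CNOT tree, previously reported to be trainable in every parameter, is shown not to be: for every input state, all but $2^{O(\sqrt{\log n})}$ of its $2n-1$ gradient variances lie below any given inverse polynomial. With random one-qubit gates, the same failure occurs exactly when the entangler is a controlled gate, up to one-qubit gates and a swap.

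## 1 Introduction

A parameterized quantum circuit (PQC) is usually trained by following the gradient of an expectation value $\langle H\rangle$ from a random initial point. The number of measurements needed to resolve the derivative in a parameter $\theta$ is governed by

$$V_\theta=\mathbf{Var}\left[\frac{\partial\langle H\rangle}{\partial\theta}\right].$$

For circuits forming unitary 2-designs, $V_\theta$ is exponentially small in the number of qubits [1]. This is the barren plateau (BP) phenomenon. In brick-wall circuits with local costs it disappears at logarithmic depth, with a transition region at larger depths [2].

Tree-shaped classifiers [3] have logarithmic depth and a local cost, and they are a standard way to avoid BPs. Polynomial lower bounds are known for hierarchical circuits whose blocks are 2-designs [4]. For the tree of $R_Y$ and CNOT gates, the sum of all variances has a polynomial lower bound [5]. Zhao and Gao [6] computed variances without any design assumption by means of the ZX-calculus. They concluded, under a condition on the input, that each individual variance in this tree is at least inverse polynomial. Their method was applied in [7] to trees run in the opposite direction. In [8], it was shown that a derivative can vanish while the cost does not concentrate, with numerical evidence from a hierarchical circuit of linear depth.

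Zhao and Gao sort their ansätze into two classes, according to whether the variance decays exponentially or polynomially. We ask whether these are the only possibilities: *if a fixed block is repeated along a tree, at which rates can the variances decay?* All logarithms below have base 2. We call

$$\varphi(n)=n^\alpha(\log n)^j$$

*admissible* if $j\ge0$ is an integer, $2^\alpha$ is the spectral radius of a nonnegative integer matrix, and $\varphi$ is both $\Omega(\log n)$ and $O(n)$. The possible exponents $\alpha$ are dense in $[0,1]$.

We prove that the rates are exactly the functions $2^{-\Theta(\varphi(n))}$ with $\varphi$ admissible, both for the largest variance and for a typical parameter (Theorems 2, 3 and 6). In particular, there is no rate between $n^{-O(1)}$ and $n^{-\Theta(\log n)}$.

The intermediate rates already appear in the simplest circuits. In the $R_Y$–CNOT tree, almost every parameter has variance $n^{-(1/4+o(1))\log n}$, even for the best entangled input (Theorem 4 and Corollary 1). This corrects the conclusion of [6]. A small change of the one-qubit gates gives the rate $2^{-\Theta(n^{0.694\ldots})}$ for every parameter (Theorem 5). We also determine which two-qubit gates, Clifford or not, give a tree in which every parameter is trainable (Theorem 7).

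We use the known expansion of variances over Pauli paths [9, 10], which on a tree becomes a branching process. Related recursions give fractional exponents for the distance of concatenated codes [11]. The main technical work here is to control such recursions for arbitrary blocks, and then along the path to a typical parameter.

Section 2 collects definitions and known tools. Section 3 proves the classification, and Section 4 treats four families of trees. Two longer proofs are in the appendices.

## 2 Preliminary

### 2.1 Tree ansätze

A *tree ansatz* consists of a leaf circuit $A$ on $q$ qubits, a block $B$ on a left and a right register of $q$ qubits each, and a Pauli operator $H$ on $q$ qubits.

Take a complete binary tree with $n=2^L$ leaves. Leaves have height $0$ and the root has height $L$. Each leaf applies $A$ to an input register. Each internal vertex applies $B$ to the registers of its two children, passes on the left register and discards the right one. The observable $H$ is measured at the root.

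**Assumption 1.** Every gate is a Clifford gate or a rotation $R_G(\theta)=e^{-i\theta G/2}$ with $G$ a Pauli operator. Every rotation at every vertex has its own parameter, and the parameters are independent and uniform on $[-\pi,\pi]$.

This is the setting of [6], with all Clifford gates allowed. It is in force except in Section 4.4. Implied constants may depend on the ansatz, but never on $n$ or on the position of a parameter.

### 2.2 Integrating over the parameters

We consider Pauli operators up to sign. The *Pauli walk* starts from $H$ and passes through the gates in reverse order. A Clifford gate conjugates the current operator $P$. A rotation $R_G$ leaves $P$ unchanged if $P$ commutes with $G$. Otherwise the rotation is *active*, and the walk continues with $P$ or $iGP$, each with probability $1/2$. Let $\mathbf P$ be the final operator.

**Lemma 1** (see [9, 10]). *For any Hermitian input $\rho$,*

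$$\mathbf E\,\langle H\rangle^2=\mathbf E\,\mathrm{Tr}(\rho\mathbf P)^2,\qquad V_\theta=\mathbf E\left[\mathbf 1_{\theta\text{ active}}\,\mathrm{Tr}(\rho\mathbf P)^2\right].$$

*Proof.* An active rotation maps $P$ to $\cos\theta\,P+\sin\theta\,iGP$. Hence $\langle H\rangle$ is a sum, over the paths of the walk, of $\pm\mathrm{Tr}(\rho\mathbf P)$ times a product of sines and cosines. The mean square of this product is the probability of the path. Two distinct paths first differ at a rotation where one has a sine and the other a cosine, so their products are orthogonal.

Differentiation removes the paths on which $\theta$ is inactive, and it preserves both properties for the others. The derivative has mean zero by periodicity. ∎

If the walk meets an active rotation, then the first one is the same on all paths. In that case,

$$\max_\theta V_\theta=\mathbf E\,\langle H\rangle^2. \tag{1}$$

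### 2.3 Two known estimates

The first estimate handles entangled inputs. It is a spectral form of the Lovász bound on squared expectation values [12, 13]. For a random Pauli operator with distribution $p$, let $\Xi$ be the matrix with entries $\Xi_{PQ}=\pm\sqrt{p_Pp_Q}$, where the sign is $+$ exactly when $P$ and $Q$ commute.

**Lemma 2.** *For every state $\rho$, we have $\sum_Pp_P\mathrm{Tr}(\rho P)^2\le\|\Xi\|$.*

*Proof.* Call the sum $V$. Put $y_P=\sqrt{p_P}\,\mathrm{Tr}(\rho P)$ and $O=\sum_P\sqrt{p_P}\,y_PP$. The matrix $\Gamma_{PQ}=\mathrm{Re}\,\mathrm{Tr}(\rho PQ)$ is positive semidefinite, has unit diagonal, and vanishes on anticommuting pairs. The Schur product theorem gives $\Gamma\circ\Xi\preceq\|\Xi\|I$. Thus

$$V^2=\mathrm{Tr}(\rho O)^2\le\mathrm{Tr}(\rho O^2)=y^{T}(\Gamma\circ\Xi)y\le\|\Xi\|V.\qquad∎$$

We always have $\|\Xi\|\le1$, since the Frobenius norm is 1. For a tensor product of independent random Pauli operators, the norms multiply.

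The second estimate describes the iterates of a minimum of linear maps.

**Theorem 1** (Bondarenko [14]). *Let $\mathcal K$ be a finite set of nonnegative square matrices without zero rows, closed under exchanging corresponding rows. Let $f(u)=\min_{M\in\mathcal K}Mu$, taken coordinatewise. There is $M\in\mathcal K$ such that, for every strictly positive $u$ and every index $i$,*

$$f^m(u)_i=\Theta\big((M^mu)_i\big)=\Theta(m^j\lambda^m).$$

*Here $j\ge0$ is an integer and $\lambda$ is the spectral radius of an irreducible diagonal block of $M$, both depending on $i$.*

## 3 Analyzing the BP phenomenon in trees with branching processes

In this section the input is $\sigma^{\otimes n}$, where $\sigma$ is any fixed state on $q$ qubits. Constants may depend on $\sigma$.

### 3.1 Representing variances as sums over runs

Let $K(P;Q,R)$ be the probability that the walk through $B$ takes $P\otimes I$ to $Q\otimes R$. Let $F_k(P)=\mathbf E\langle P\rangle^2$ in the tree of height $k$. The walks in the two subtrees are independent, so Lemma 1 gives

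$$F_{k+1}(P)=\sum_{Q,R}K(P;Q,R)\,F_k(Q)F_k(R). \tag{2}$$

Now let $\theta$ belong to a vertex $v$ of height $h$. Its *address* is the word $w_{L-1}\cdots w_h$, where $w_t$ records whether the vertex of height $t$ on the path from the root to $v$ is a left or a right child. Conditioning on the walk along this path gives

$$V_\theta=\sum g_\theta(P_h)\prod_{t=h}^{L-1}K_t\,F_t(R_t). \tag{3}$$

The sum is over Pauli operators $P_t,R_t$ for $h\le t<L$, with $P_L=H$. The factor $K_t$ is $K(P_{t+1};P_t,R_t)$ for a left step and $K(P_{t+1};R_t,P_t)$ for a right step. The factor $g_\theta(P)$ is the gradient variance in the subtree of $v$ with observable $P$. We call a choice giving a positive term a *run*.

The factors $K_t$ cost only a polynomial in $n$. The factors $F_t(R_t)$, which come from the subtrees beside the path, can cost much more.

### 3.2 The largest variance

We first show that the values in (2) cannot approach 1 without being equal to 1. This excludes the slow convergence of critical branching processes [15].

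**Lemma 3.** *There is $\omega<1$ such that $F_k(P)\in[0,\omega]\cup\{1\}$ for all $k$ and $P$.*

*Proof.* Suppose the walk meets an active rotation, and let $\theta$ be the first. Then $\langle P\rangle=a\cos\theta+b\sin\theta$, with $a,b$ independent of $\theta$. Since $|\langle P\rangle|\le1$ for all $\theta$, we have $a^2+b^2\le1$, and so $F_k(P)\le1/2$.

Otherwise the walk is deterministic, and $F_k(P)$ is a product of numbers from the finite set $\{\mathrm{Tr}(\sigma Q)^2\}\subset[0,1]$. ∎

**Lemma 4.** *Let $S$ be finite, and let $\Lambda:\mathbb R^S\to\mathbb R^S$ be a polynomial map with nonnegative coefficients and $\Lambda(\mathbf 1)\le\mathbf 1$. Suppose an orbit $x_{m+1}=\Lambda(x_m)$ stays in $(0,\omega]^S$, where $\omega<1$. Then for each $i\in S$,*

$$-\log x_m(i)=\Theta(m^j\lambda^m),$$

*where $j\ge0$ is an integer and $\lambda\ge1$ is the spectral radius of a nonnegative integer matrix.*

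*Proof.* We first remove the coordinates that stay bounded below. For the others, $-\log x_m(i)$ is comparable to the size of the smallest family tree of depth $m$, whose growth is given by Theorem 1. The full argument is in Appendix A. ∎

**Lemma 5.** *There are $p,k_0\ge1$ with the following property. Fix $P$ and a residue class modulo $p$. For $k\ge k_0$ in this class, either $F_k(P)$ is always zero, or it is always positive and*

$$1-\log F_k(P)=\Theta(\psi(k)),\qquad \psi(k)=k^j\lambda^k,$$

*where $\psi=1$ or $\psi(\log n)$ is admissible.*

*Proof.* Record for each $P$ whether $F_k(P)$ is $0$, is $1$, or lies in between. By (2), this pattern at height $k$ determines the pattern at height $k+1$. Hence it has some period $p$ from some $k_0$ on.

Fix a residue class, and let $S$ be the set of operators whose value lies in between. Iterate (2) $p$ times and substitute the constant values of the coordinates outside $S$. By Lemma 3, the resulting map and orbit satisfy the hypotheses of Lemma 4.

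Passing from the number of iterations to $k$ replaces $\lambda$ by $\lambda^{1/p}$. If $\lambda$ is the spectral radius of $M$, then $\lambda^{1/p}$ is that of the block-cyclic matrix with $p$ blocks $M,I,\dots,I$. Finally, the tree has $O(2^k)$ leaves and rotations, so a nonzero $F_k(P)$ is at least $2^{-O(2^k)}$. Thus $\psi(k)=O(2^k)$. ∎

**Theorem 2.** *For every tree ansatz there is $p\ge1$ such that, on each residue class of $L$ modulo $p$, the quantity $\max_\theta V_\theta$ is eventually zero, or is $\Theta(1)$, or is $2^{-\Theta(\varphi(n))}$ for an admissible $\varphi$.*

*Proof.* Consider the set of $P$ whose walk meets no active rotation in the tree of height $k$. It determines the corresponding set at height $k+1$, so it is eventually periodic. Take a common period with Lemma 5. If $H$ lies in this set at height $L$, then all variances vanish. Otherwise apply (1) and Lemma 5. ∎

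### 3.3 The variance of a typical parameter

The largest variance can be very different from most of the others. The same list of rates nevertheless applies to them.

**Theorem 3.** *For every tree ansatz there is a finite set $\Phi$ of admissible functions, all $\Omega(\log^2n)$, with the following property. For every $\varepsilon>0$ there is $C$ such that, for large $n$, all but a fraction $\varepsilon$ of the parameters satisfy one of*

$$V_\theta=0,\qquad V_\theta\ge n^{-C},\qquad 2^{-C\varphi(n)}\le V_\theta\le2^{-\varphi(n)/C}\ \text{ for some }\varphi\in\Phi.$$

*Proof.* Up to a polynomial factor, (3) equals its largest term. A typical address can be cut into linearly many pieces that allow exactly the same transitions. It follows that an unavoidable expensive step must occur near the root. It is then either avoidable in the middle of the address or needed linearly many times. The full argument is in Appendix B. ∎

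## 4 Analyzing the BP phenomenon for four families of trees

When there is one parameter at each vertex $v$, we write $V_v^0$ for its variance on the input $|0\cdots0\rangle$, and $V_v^*$ for the maximum over all input states, including mixed and entangled ones.

Let $T(v)$ be the set of heights $t$ at which the address of $v$ has a right step, and put

$$s(v)=\sum_{t\in T(v)}t.$$

A uniformly random vertex has height $h=o(L)$ with probability $1-o(1)$. Given $h$, the set $T(v)$ is a uniform subset of $\{h,\dots,L-1\}$. By Chebyshev's inequality, all but a fraction $o(1)$ of the vertices satisfy

$$s(v)=(1/4+o(1))L^2. \tag{4}$$

### 4.1 The $R_Y$–CNOT ansatz

This is the tree studied in [5, 6]. Here $q=1$, the leaf circuit is $R_Y$, and $H=Z$. The block is a CNOT with the left qubit as target, followed by $R_Y$ on that qubit.

**Theorem 4.** *Let $f_0=1/2$ and $f_{k+1}=f_k(1+f_k)/2$. Then*

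$$V_v^0=f_L\prod_{t\in T(v)}\frac{f_t}{1+f_t}. \tag{5}$$

*Moreover, for both $V=V_v^0$ and $V=V_v^*$,*

$$-\log V=L+s(v)+O\big(1+\sqrt{s(v)}\big). \tag{6}$$

*Proof.* Say that a vertex is *reached* if the walk arrives there with a non-identity operator. This operator is $X$ or $Z$, so the rotation is active and makes it uniform on $\{X,Z\}$. The CNOT then gives $X\otimes I$ or $Z\otimes Z$, each with probability $1/2$.

Hence $F_k(X)=F_k(Z)=f_k$. In (3), a left step contributes $(1+f_t)/2$, a right step contributes $f_t/2$, and $g_\theta=f_h$. Since $f_h\prod_{t=h}^{L-1}(1+f_t)/2=f_L$, we obtain (5).

Now let the input be arbitrary, and let $v$ have height at least 1. Condition on the walk up to its arrival at height 1, and suppose that $m$ vertices are reached there. Each of them independently produces an operator $Q\otimes R$ on its two input qubits. Here $Q$ is uniform on $\{X,Z\}$, and $R$ is independently $I,X,Z$ with probabilities $\frac12,\frac14,\frac14$. The matrix of Lemma 2 for $R$ is

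$$\frac14\begin{pmatrix}2&\sqrt2&\sqrt2\\ \sqrt2&1&-1\\ \sqrt2&-1&1\end{pmatrix}. \tag{7}$$

Its eigenvalues are $\frac12$ and $\frac{1\pm\sqrt5}4$, so its norm is $\tau=\frac{1+\sqrt5}4<1$. By Lemmas 1 and 2,

$$V_v^*\le\mathbf E\left[\mathbf 1_{v\text{ reached}}\,\tau^m\right].$$

The same computation as before evaluates the right-hand side. It equals (5) with $f$ replaced by the solution $\hat f$ of the same recursion with $\hat f_1=\tau$. If $v$ is a leaf, then by Lemma 1 its variance is at most that of its parent, which has the same value of $s$.

Any solution of the recursion starting in $(0,1)$ decreases geometrically. Therefore $\prod_t(1+f_t)$ converges and $f_k=\Theta(2^{-k})$, and likewise $\hat f_k=\Theta(2^{-k})$. Since $|T(v)|\le1+\sqrt{2s(v)}$, both bounds have the form (6). ∎

**Corollary 1.** *Statements (a)–(c) hold for both $V_v=V_v^0$ and $V_v=V_v^*$.*

*(a) All but a fraction $o(1)$ of the parameters have $V_v=n^{-(1/4+o(1))\log n}$.*

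*(b) For fixed $c>0$, the number of parameters with $V_v\ge n^{-1-c}$ is*

$$\exp\left((\pi+o(1))\sqrt{\tfrac c3\log n}\right).$$

*(c) We have $\sum_vV_v=\Theta(n^{-1}\log n)$.*

*(d) For $0<\varepsilon<1/2$ there is a set $J$ of $2^{O(\sqrt{\log(1/\varepsilon)})}$ input qubits with the following property. For every input state, replacing the qubits outside $J$ by maximally mixed ones changes $\langle Z\rangle$ by at most $\varepsilon/n$ in mean square.*

*Proof.* Part (a) follows from (4) and (6).

Let $\nu(N)$ count the finite sets of nonnegative integers with sum at most $N$. The asymptotic formula for partitions into distinct parts [16] gives $\nu(N)=\exp((\pi+o(1))\sqrt{N/3})$. Each subset of $\{0,\dots,L-1\}$ equals $T(v)$ for exactly one leaf and for at most $L+1$ vertices.

By (6), the threshold in (b) corresponds to $s(v)\le N$ with $N=cL+O(\sqrt L)$. The sets containing an element $\ge L$ number at most $N\nu(N-L)=o(\nu(N))$. This proves (b).

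The sum in (c) is at most $(L+1)n^{-1}\sum_s\nu(s)2^{-s+O(1+\sqrt s)}=O(L/n)$. The $L+1$ vertices with $T(v)=\emptyset$ give the matching lower bound.

For (d), let $J$ consist of the leaves with $s(v)\le N$, and let $\rho'$ be the modified input. Then $\mathrm{Tr}((\rho-\rho')\mathbf P)$ is zero unless a leaf outside $J$ is reached, in which case it equals $\mathrm{Tr}(\rho\mathbf P)$. By Lemma 1 and a union bound, the mean square error is at most

$$\sum_{\text{leaves }v\notin J}V_v^*\le n^{-1}2^{-N+O(1+\sqrt N)}.$$

A suitable $N=O(\log(1/\varepsilon))$ completes the proof. ∎

On the input $|0\cdots0\rangle$, the mean square of $\langle Z\rangle$ itself is $\Theta(1/n)$. At this scale, (d) says that the randomly initialized classifier reads a bounded number of its inputs. Part (c) shows that the lower bound of [5] has the right order, and it improves the upper bound given there from $O(n)$ to $O(n^{-1}\log n)$.

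The choice $H=Z$ is not essential. The observable $X$ gives the same variances. For $H=Y$, the walk keeps $Y$ on the leftmost path and sends $Z$ into the right subtree at every height. The argument above then gives $\mathbf E\langle Y\rangle^2\le\prod_{t=1}^{L-1}\hat f_t=n^{-(1/2+o(1))\log n}$ for every input. So the upper bounds in (a) and (b) hold for every fixed one-qubit Hamiltonian.

Theorem 6 of [6] bounds each variance below by $n^{-2}$ times an input-dependent factor, and trainability is deduced when that factor is inverse polynomial. By Corollary 1, no sequence of inputs makes every parameter trainable. The proof in [6] takes the first gate on the first qubit as the worst case. That gate has $T(v)=\emptyset$, so by (5) it is a best case.

### 4.2 A Fibonacci ansatz

Keep $q=1$ and $H=Z$, and let the leaf circuit be $R_X$. The block applies a Hadamard gate to the left qubit, then the same CNOT, then $R_X$ to the left qubit. Let $\gamma=(1+\sqrt5)/2$, so that $\log\gamma=0.694\ldots$

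**Theorem 5.** *For every vertex $v$, both $V_v^0$ and $V_v^*$ are $2^{-\Theta(n^{\log\gamma})}$.*

*Proof.* The walk through the block takes $X$ to $Z\otimes I$. It takes each of $Y$ and $Z$ to $X\otimes Z$ or $Y\otimes Z$, with equal probabilities.

On the input $|0\cdots0\rangle$, put $a_k=F_k(Y)=F_k(Z)$. Then $F_{k+1}(X)=a_k$, $a_0=\frac12$ and $a_1=\frac18$. For $k\ge1$,

$$a_{k+1}=a_k(a_{k-1}+a_k)/2. \tag{8}$$

The sequence decreases, so $a_ka_{k-1}/2\le a_{k+1}\le a_ka_{k-1}$. Hence $-\log a_k=\Theta(\gamma^k)$. Keeping in (3) only the run that always takes the outcome $Y\otimes Z$, we get

$$V_v^0\ge a_h\prod_{t=h}^{L-1}\frac{a_t}2=2^{-O(\gamma^L)}.$$

For an arbitrary input, condition again on the arrival at height 1. A vertex receiving $Y$ or $Z$ produces $Q\otimes R$ with independent factors, where $Q$ is $X,Y,Z$ with probabilities $\frac12,\frac14,\frac14$. The matrix of Lemma 2 for $Q$ is (7) conjugated by $\mathrm{diag}(-1,1,1)$, so its norm is $\tau$. Bound all other factors by 1.

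This gives $V_v^*\le\hat a_L$, where $\hat a$ solves (8) with $\hat a_0=1$ and $\hat a_1=\tau$. As before, $-\log\hat a_L=\Theta(\gamma^L)$. ∎

### 4.3 Ansätze with a prescribed rate

We now show that no rate can be removed from Theorems 2 and 3.

**Theorem 6.** *For every admissible $\varphi$, there is a tree ansatz with input $|0\cdots0\rangle$ and a one-qubit observable such that $\max_\theta V_\theta=2^{-\Theta(\varphi(n))}$. If $\varphi=\Omega(\log^2n)$, there is also a tree ansatz in which a positive fraction of the parameters have variance $2^{-\Theta(\varphi(n))}$.*

*Proof.* Take a finite set of types, each having at most one left child type and at most one right child type. Let $N_L$ be the number of nodes obtained by unfolding type 1 to depth $L$.

Give each register one data qubit and one ancilla per type. The leaf circuit applies $R_X$ to every data qubit. The block acts in three stages:

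1. For each type $i$, apply CNOTs onto the $i$-th ancilla of the right register. The controls are the left data qubit of the left child type of $i$ and the right data qubit of its right child type, when these exist.
2. Apply $R_X$ to each ancilla of the right register.
3. Swap these ancillas with the data qubits of the left register.

The left ancillas remain in $|0\rangle$. At every vertex, $\langle Z_i\rangle$ is therefore a cosine times the product of the expectations for the child types. At the root, $\langle Z_1\rangle$ is a product of $N_L$ cosines of distinct parameters. Its largest gradient variance is $2^{-N_L}$.

It remains to arrange $N_L=\Theta(\varphi(n))$. For $\varphi=n$, use one type with two children. Otherwise $\lambda=2^\alpha$ lies in $[1,2)$. Choose an irreducible nonnegative integer matrix $M_0$ with spectral radius $\lambda$. Put $d=j+1$ if $\lambda>1$, and $d=j$ if $\lambda=1$. Let $M$ be block bidiagonal, with $d$ diagonal blocks $M_0$ and identity blocks above them. The first row sum of $M^k$ is $\Theta(k^{d-1}\lambda^k)$.

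Since $\lambda<2$, there is $p$ such that all row sums of $M^p$ are at most $2^p$. Take the indices of $M$ as types. Below each index $i$, add auxiliary types forming a binary tree of depth $p$ whose last level has $(M^p)_{il}$ nodes of type $l$, for each $l$. The number of nodes at depth $kp$ below type 1 is then the first row sum of $M^{kp}$. Each of them has fewer than $2^p$ descendants in the next $p-1$ levels. Summing over the depths gives $N_L=\Theta(L^j\lambda^L)$.

For the last claim, run this ansatz beside that of Section 4.1 and measure the product of the two observables. The variance of each $R_Y$ parameter is multiplied by $2^{-N_L}$. By (6), it becomes $2^{-N_L-O(L^2)}=2^{-\Theta(\varphi(n))}$. ∎

### 4.4 Ansätze with an arbitrary two-qubit gate

The effect in Section 4.1 persists with general one-qubit gates and without Clifford structure. Fix any two-qubit unitary $W$, and take $q=1$ and $H=Z$. Every internal vertex first applies $W$. Every vertex then applies $U'R_Z(\theta)U$ to the qubit that it passes on. All the $U$ and $U'$ are independent and Haar random, and variances include this randomness.

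**Theorem 7.** *Suppose that neither $W$ nor $W\cdot\mathrm{SWAP}$ is a product of one-qubit gates.*

*(a) If one of them is a controlled gate up to one-qubit gates, then for all but a fraction $o(1)$ of the vertices, both $V_v^0$ and $V_v^*$ are $n^{-\Theta(\log n)}$.*

*(b) Otherwise $V_v^0\ge n^{-O(1)}$ for every vertex.*

*Proof.* For one-qubit Pauli operators $P,P'$, the Haar average of $U^\dagger PU\otimes U^\dagger P'U$ is zero if $P\ne P'$. It is $\frac13(X\otimes X+Y\otimes Y+Z\otimes Z)$ if $P=P'\ne I$. Between two such averages, differentiating $R_Z$ annihilates the identity and multiplies the latter operator by $2/3$.

So the second moment is again described by a walk. A reached vertex passes to its left child only, its right child only, or both, with probabilities $a$, $b$ and $c$. These are the sums of the squared Pauli coefficients of $W^\dagger(P\otimes I)W$ with the corresponding supports, averaged over $P\in\{X,Y,Z\}$. As in (3),

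$$V_v^0=\frac23f_h\prod_{\substack{h\le t<L\\ t\notin T(v)}}(a+cf_t)\prod_{t\in T(v)}(b+cf_t),\qquad f_{k+1}=(a+b)f_k+cf_k^2, \tag{9}$$

with $f_0=1/3$. In any state, the squared expectations of the Pauli operators on $m$ given qubits sum to at most $2^m$. Their average over the $3^m$ operators of full support is thus at most $(2/3)^m$. Hence (9) with $f_0=2/3$ is an upper bound for $V_v^*$.

One-qubit gates do not change $a,b,c$. Up to such gates, $W=\exp\big(i(x_1XX+x_2YY+x_3ZZ)\big)$ [17]. Conjugating by the three commuting factors gives

$$a=\frac13\sum_{i<l}\cos^22x_i\cos^22x_l,\qquad b=\frac13\sum_{i<l}\sin^22x_i\sin^22x_l.$$

Thus $b=0$ exactly when two of the sines vanish. This means that $W$ is equivalent to some $e^{ixZZ}$, that is, to a controlled gate. In that case $a\ge1/3$, and $c=\frac23\sin^22x$ is positive because $W$ is not a product. Replacing $W$ by $W\cdot\mathrm{SWAP}$ exchanges $a$ and $b$.

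In case (b), therefore, $a,b>0$, and (9) gives $V_v^0\ge\frac29\min(a,b)^L$.

In case (a), we may assume by symmetry that $b=0$. For either value of $f_0$, the sequence $f_k$ decreases geometrically, and so $f_k=\Theta(a^k)$. The negative logarithm of (9) is then $s(v)\log(1/a)+O(L)$, and (4) completes the proof. ∎

For a Haar random $W$ at each vertex, one has $a=b=1/5$. This explains why the effect is absent from analyses based on 2-designs. The pooling-only example of [4] shares its parameters within each layer, so it is not covered by Theorem 7.

## 5 Discussion

We classified the decay rates of the largest and the typical gradient variances in tree ansätze under Assumption 1. Polynomial and exponential decay are the two ends of an infinite list, and every entry occurs at logarithmic depth with a local cost. The $R_Y$–CNOT tree takes the first superpolynomial entry. In that tree, the walk cannot enter the control of a CNOT without also entering the target, so each right step pays for a whole additional subtree.

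These results concern random initialization. They do not exclude that training the few responsive parameters makes others responsive later. The general classification also leaves open the smallest nonzero variance and the maximum over entangled inputs, which we treated only in the examples. It would be interesting to know whether either produces further rates.

## Appendix A. Proof of Lemma 4

Inequalities between vectors are coordinatewise.

**Coordinates that stay bounded below.** Call a nonempty set $C\subset S$ *conservative* if, for every $i\in C$, the polynomial $\Lambda_i$ is a linear form in the variables of $C$ with coefficient sum 1. On such a set, $\min_{i\in C}x_m(i)$ does not decrease with $m$.

Start from the union of all conservative sets. Repeatedly add an index $i$ whenever $\Lambda_i$ has a monomial, possibly constant, whose variables have all been included already. Call the resulting set $S_0$. By induction along this construction, $\inf_mx_m(i)>0$ for $i\in S_0$. For these indices the lemma holds with $j=0$ and $\lambda=1$.

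**The other coordinates tend to zero.** Let $S_1=S\setminus S_0$. Define $\Psi:\mathbb R^{S_1}\to\mathbb R^{S_1}$ from $\Lambda$ by setting the variables of $S_0$ equal to $\omega$. Then $\Psi$ has no constant terms and $\Psi(\mathbf 1)\le\mathbf 1$. On $S_1$ we have

$$x_m\le y_m:=\Psi^m(\omega\mathbf 1).$$

If the coefficients of $\Psi_i$ sum to 1, then $\Lambda_i$ involves no variable of $S_0$, because $\omega<1$. A conservative set of $\Psi$ would therefore be conservative for $\Lambda$. So $\Psi$ has none.

Since $\Psi(\omega\mathbf 1)\le\omega\mathbf 1$, the sequence $y_m$ decreases to a fixed point $y$. Suppose its largest coordinate $\beta$ is positive, and let $y(i)=\beta$. As $\beta<1$, the equation $\Psi_i(y)=\beta$ forces $\Psi_i$ to be a linear form with coefficient sum 1 in the coordinates equal to $\beta$. Those coordinates would form a conservative set. Hence $y_m\to0$.

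**A small inflation of $\Psi$ has a bounded orbit.** Let $D$ be the linear part of $\Psi$. Since $D^m(\omega\mathbf 1)\le y_m\to0$, its spectral radius is less than 1. For small $\eta>0$, the vector $r=\eta\sum_{m\ge0}D^m\mathbf 1$ satisfies $0<r\le\mathbf 1$ and

$$\Psi(r)=r-\eta\mathbf 1+O(\eta^2)<r.$$

Choose $m_0$ with $y_{m_0}<r$. By continuity, there is $z>1$ such that $z\Psi(r)\le r$ and $(z\Psi)^{m_0}(\omega\mathbf 1)\le r$. It follows that

$$\hat y_m:=(z\Psi)^m(\omega\mathbf 1)\le\mathbf 1\qquad\text{for all }m\ge m_0.$$

**Comparison with the smallest family tree.** Let $E_i$ be the set of exponent vectors of the monomials of $\Psi_i$. It is nonempty because the orbit is positive. Define

$$u_0=0,\qquad u_{m+1}(i)=1+\min_{a\in E_i}a\cdot u_m. \tag{10}$$

We claim that $y_m(i)\le z^{-u_m(i)}\hat y_m(i)$. This holds for $m=0$. If it holds for $m$, then bounding each monomial gives

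$$y_{m+1}(i)\le z^{-\min_aa\cdot u_m}\,\Psi_i(\hat y_m)=z^{-u_{m+1}(i)}\hat y_{m+1}(i).$$

Thus $x_m(i)\le z^{-u_m(i)}$ for $m\ge m_0$.

For the other direction, recall that the coordinates in $S_0$ are bounded below. So there is $0<\delta<1$ such that $x_0\ge\delta\mathbf 1$ and

$$x_{m+1}(i)\ge\delta\prod_{l\in S_1}x_m(l)^{a_l}\qquad\text{for all }m,\ i\in S_1,\ a\in E_i.$$

Induction gives $x_m(i)\ge\delta^{u_{m+1}(i)}$.

Finally, append to $u_m$ a coordinate that is always 1. Then (10) has the form required by Theorem 1, with integer matrices whose rows are chosen independently, and $u_1=\mathbf 1$ is strictly positive. Hence $u_m(i)=\Theta(m^j\lambda^m)$, and $\lambda\ge1$ because $u_m(i)\ge1$. In particular $u_{m+1}(i)=\Theta(u_m(i))$. The two bounds on $x_m(i)$ now prove the lemma. ∎

## Appendix B. Proof of Theorem 3

We factor the address into idempotents, a device from automata theory [18]. Constants may depend on $\varepsilon$. Take $p$ and $k_0$ from Lemma 5, enlarging $k_0$ to a multiple of $p$.

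**Costs and ranks.** A *step* at height $t$ is a choice of $P_{t+1},P_t,R_t$ in (3) with $K_tF_t(R_t)>0$. Its *cost* is $1-\log F_t(R_t)$. The cost of a run is the sum of the costs of its steps.

There are at most $16^{qL}$ runs. The nonzero $K_t$ are bounded below, and so are the nonzero $g_\theta$ when the height of $\theta$ is bounded. For such $\theta$ with $V_\theta\ne0$, we therefore have

$$-\log V_\theta=\kappa+O(L), \tag{11}$$

where $\kappa$ is the least cost of a run.

List the distinct functions in Lemma 5 as $1=\psi_0,\psi_1,\dots,\psi_m$, in increasing order of growth. A step at height $t\ge k_0$ has *rank* $c$ if $\psi_c$ is the function attached to $R_t$ and $t\bmod p$. Its cost is then $\Theta(\psi_c(t))$.

**A finite semigroup.** Group the heights $t\ge k_0$ into intervals $[ip,(i+1)p)$, and regard the $p$ directions in one interval as a letter. For a nonempty word $y$ in these letters, define a Boolean matrix $\mu_c(y)$. Its $(P,Q)$ entry is 1 if steps of rank at most $c$ lead from $P$ to $Q$ along $y$. By periodicity, this does not depend on the position of $y$.

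The map $\mu=(\mu_0,\dots,\mu_m)$ is a homomorphism onto a finite semigroup $\mathcal M$. The minimal ideal of a finite semigroup contains an idempotent $e$, and $e\mathcal Me$ is a group with identity $e$ [19]. Write $e=(e_0,\dots,e_m)$, and list this group as $g_1,\dots,g_d$. Put $g_0=e$. Choose words with $\mu(z)=e$ and $\mu(z_i)=g_{i-1}^{-1}g_i$, and set

$$\zeta=z\,z_1\,z\,z_2\cdots z\,z_d\,z.$$

The prefix of $\zeta$ ending with $z_i$ has value $g_i$ and is followed by $z$.

**Cutting a typical address.** Choose a parameter uniformly at random. With probability at least $1-\varepsilon/2$, its height is below some constant. Given the height, its address is uniform.

Split the complete letters of the address into consecutive segments of the length of $\zeta$. Each segment equals $\zeta$ independently, with a fixed positive probability. Hence there are constants $D$ and $\beta>0$ such that, for large $L$, the following all hold with probability at least $1-\varepsilon$:

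- the parameter has height at most $D$;
- the first copy of $\zeta$ lies at heights at least $L-D$;
- the last two copies lie at heights at most $D$;
- at least $\beta L$ copies lie at heights at least $L/2$.

Fix such a parameter. Let $r$ be the number of copies, and let $x$ be the part of the address before the first one.

In each copy we make a cut after some $z_i$, so that the word from the end of $x$ to the cut has value $e$. In the first copy, take $g_i=e$. For a later copy, let $g$ be the value of the word between $x$ and that copy. This word begins with $z$, so $ge\in e\mathcal Me$, and we take $g_i=(ge)^{-1}$.

The address is now

$$x\,y_1y_2\cdots y_r\,x'.$$

Each $y_i$ begins with $z$, and $\mu(y_1\cdots y_i)=e$ for all $i$. Hence $\mu(y_i)=e\,\mu(y_i)=e$. The part $xy_1$ lies at heights at least $L-D$. The part $y_rx'$ lies at heights at most $D$, so it costs $O(1)$ in every run. At least $\beta L$ of the $y_i$ lie at heights at least $L/2$.

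**The cheapest run.** Let $\xi_c$ be the Boolean row vector of the operators reachable from $H$ along $x$ by steps of rank at most $c$. Let $\eta$ be the Boolean column vector of the operators from which a run can be completed along $x'$. Suppose $V_\theta\ne0$. Then $\xi_me_me_m\eta=1$. Let $c$ be the least index such that

$$\xi_c\,e_c\,e_m\,\eta=1.$$

Some run has rank at most $c$ throughout $xy_1\cdots y_{r-1}$. Hence

$$\kappa=O\Big(\sum_{t\le L}\psi_c(t)\Big). \tag{12}$$

If $c=0$, then $\kappa=O(L)$. If $c>0$, minimality shows that every run has a step of rank at least $c$ within $xy_1$. Hence

$$\kappa=\Omega(\psi_c(L)). \tag{13}$$

Write $\psi_c(t)=t^j\lambda^t$. If $\lambda>1$, then (12) and (13) give $\kappa=\Theta(\psi_c(L))$. There remains $\psi_c(t)=t^j$ with $j\ge1$. Steps of smaller rank then cost $O(t^{j-1})$, and steps of larger rank cost $\Omega(t^{j+1})$.

*Case 1: $\xi_ce_ce_{c-1}e_m\eta=1$.* Some run has rank at most $c$ on $xy_1$ and at most $c-1$ on $y_2\cdots y_{r-1}$. Its cost is $O(L^j)$. By (13), $\kappa=\Theta(L^j)$.

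*Case 2: $\xi_ce_ce_{c-1}e_m\eta=0$.* Consider any run. If it has a step of rank greater than $c$ at a height at least $L/2$, its cost is $\Omega(L^{j+1})$. Otherwise, take any $y_i$ with $1<i<r$ lying at heights at least $L/2$. The run has rank at most $c$ before $y_i$. It must have a step of rank $c$ within $y_i$, or else the Boolean product would be 1. There are $\Omega(L)$ such pieces, so the cost is again $\Omega(L^{j+1})$. By (12), $\kappa=\Theta(L^{j+1})$.

In every case, either $\kappa=O(L)$, or $\kappa=\Theta(\varphi(n))$ for an admissible $\varphi=\Omega(\log^2n)$ from a finite list that does not depend on $\varepsilon$. The theorem follows from (11). ∎
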